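\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\title{Sparsity and high triangle density on a polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sansford, Modell, Whiteley and Rubin-Delanchy proved that a random dot product graph can have bounded expected degree and linearly many triangles while its latent positions lie on a curve in infinite-dimensional space. We give an elementary proof, in which the curve is a polygon through scaled standard basis vectors. Distant points of the polygon are orthogonal, which makes the graph sparse, and nearby points have inner product bounded below, which creates triangles. One argument covers both of the original examples, preserves their on-manifold distributions, and gives matching upper and lower bounds. It needs no kernel representation, no eigenvalues and no evaluation of integrals.
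\end{abstract}

\section{INTRODUCTION}

Real networks tend to have few edges and many triangles, and a useful generative model should be able to produce both. This is difficult for the random dot product graph \citep{young2007}, in which two nodes are joined with probability equal to the inner product of their latent positions. \citet{seshadhri2020} showed that, to place linearly many triangles on nodes of bounded expected degree, the positions of $n$ nodes must span $\Omega(n/\log^2 n)$ dimensions.

\citet{sansford2023} showed that the \emph{intrinsic} dimension can nevertheless be one. They embed a long interval or a large circle in infinite-dimensional space, without changing lengths, through the Mercer representation of a Gaussian kernel. For the interval, they count triangles using a trace formula \citep{brislawn1991}, the spectrum of the kernel \citep{shi2009} and estimates of a truncation error. For the circle, they use a result on the geometry of feature maps \citep{whiteley2021}, a double Gaussian integral and a bound on a Bessel function.

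This paper removes these ingredients. Our starting point is that \emph{triangles are automatic on any curve of length $O(n)$ which stays away from the origin, so that only sparsity has to be arranged}. The easiest way to arrange it is to let distant parts of the curve use different coordinates. We therefore walk in straight lines from one basis vector to the next. The whole proof is in Appendices~\ref{app:construction}--\ref{app:main}, and takes about a page.

\paragraph{Related work} The result, the two examples and the interpretations in Section~\ref{sec:implications} are due to \citet{sansford2023}. The closest alternative to their calculation that we know is in \citet{rastelli2016}, who find the mean degree and clustering coefficient in closed form for a Gaussian kernel with Gaussian positions. This would shorten the count for the interval, but would leave the truncation, the circle and the embedding to be treated. Our own tools are familiar. The polygon is the usual realisation of a path or cycle in a simplex, and its coordinates are the hat functions of linear interpolation. It can be seen as a connected version of the disjoint cliques used by \citet{chanpuriya2020}, and gives a model of mixed membership type \citep{airoldi2008}. Counting points which share a small cell is standard for random geometric graphs \citep{penrose2003}, and bounding triangles by two-edge paths already appears in \citet{seshadhri2020}. Our contribution is to observe that these tools suffice.

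\section{SPARSE GRAPHS WITH MANY TRIANGLES FROM A POLYGON}

\paragraph{Setup} We work in $\ell^2 \subset \R^{\mathbb N}$, with standard basis $e_1, e_2, \ldots$. For each $n \geq 3$, let $F_n$ be a probability distribution on a set $\M_n \subset \ell^2$ satisfying
\begin{equation}\label{eq:valid}
0 \leq \langle x, y\rangle \leq 1, \qquad x, y \in \M_n.
\end{equation}

\begin{definition}[Infinite-dimensional random dot product graph]
Draw $X_1, \ldots, X_n$ independently from $F_n$. Given these positions, join each pair $i \leq j$ independently with probability $\langle X_i, X_j\rangle$.
\end{definition}

The probabilities of a given edge and of a given triangle are
\[
\rho_n = \E \langle X_1, X_2\rangle, \qquad
\tau_n = \E\{\langle X_1, X_2\rangle \langle X_2, X_3\rangle \langle X_3, X_1\rangle\}.
\]
We call $\rho_n$ the sparsity factor. The triangle density is the expected number of triangles per node,
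\[
\Delta_n = \frac1n \binom n3 \tau_n = \Theta(n^2 \tau_n).
\]
A map is \emph{non-distortive} if every curve in its domain has the same length as its image. Such a map, when it is a homeomorphism between one-dimensional manifolds, preserves densities with respect to arc length.

\paragraph{Question} Given a distribution spread over a length of order $n$ on an interval or a circle, can we embed it without distortion so that $\rho_n = \Theta(1/n)$ and $\Delta_n = \Theta(1)$?

\paragraph{Main result} We can, and the same construction works at every scale $s_n$.

\begin{theorem}\label{thm:main}
Let $s_n = \Omega(1)$, let $\Z_n$ be a compact interval or a circle, and let $G_n$ be a probability distribution on $\Z_n$ such that
\begin{enumerate}
\item[(a)] $G_n$ has a density $g_n$ with respect to arc length, and $\sup g_n = O(1/s_n)$;
\item[(b)] some arc of length $O(s_n)$ has probability at least $1/2$.
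\end{enumerate}
Then there is a non-distortive homeomorphism $\phi_n$ from $\Z_n$ onto a set $\M_n \subset \ell^2$ satisfying \eqref{eq:valid} such that, when $F_n$ is the pushforward of $G_n$ by $\phi_n$,
\[
\rho_n = \Theta(s_n^{-1}), \qquad \Delta_n = \Theta(n^2 s_n^{-2}).
\]
In particular, $s_n = \Theta(n)$ gives $\rho_n = \Theta(1/n)$ and $\Delta_n = \Theta(1)$.
\end{theorem}

\paragraph{Approach} Cut $\Z_n$ into arcs of a common length $h \leq 1$. Send the point at distance $t$ along the $k$th arc to
\begin{equation}\label{eq:polygon}
\frac{(h-t)\, e_k + t\, e_{k+1}}{\sqrt 2}, \qquad 0 \leq t \leq h.
\end{equation}
This traces a polygon at unit speed. All four bounds in the theorem then come from the following count.

\begin{lemma}\label{lem:count}
Suppose that \eqref{eq:valid} holds and that every $x \in \M_n$ satisfies $\|x\| \geq c > 0$ and $\E\langle x, X_1\rangle \leq D$. Suppose also that $K$ Borel sets, each of diameter at most $c$, together carry at least half the mass of $F_n$. Then
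\[
\frac{c^2}{8K} \leq \rho_n \leq D, \qquad \frac{c^6}{64K^2} \leq \tau_n \leq D^2.
\]
\end{lemma}

The main result of \citet{sansford2023} consists of their Lemmas 3 and 4, which are the two special cases below.

\paragraph{Example 1} Take $G_n$ to be $\mathcal N(0, \sigma_n^2)$ conditioned on $\Z_n = [-\sigma_n^2, \sigma_n^2]$, with $s_n = \sigma_n = \Omega(1)$. Writing $W$ for a standard normal variable, we have
\[
\sup g_n = \frac{1}{\sigma_n \sqrt{2\pi}\; \Prob(|W| \leq \sigma_n)} = O(1/\sigma_n).
\]
The arc $\Z_n \cap [-\sigma_n, \sigma_n]$ is either all of $\Z_n$ or has probability at least $\Prob(|W| \leq 1) > 1/2$. Hence $\rho_n = \Theta(\sigma_n^{-1})$ and $\Delta_n = \Theta(n^2 \sigma_n^{-2})$.

\paragraph{Example 2} Take $G_n$ to be uniform on a circle of radius $s_n = r_n = \Omega(1)$. The density is $1/(2\pi r_n)$, and a semicircle satisfies (b). Hence $\rho_n = \Theta(r_n^{-1})$ and $\Delta_n = \Theta(n^2 r_n^{-2})$. The original statement has only the upper bound on $\rho_n$ and the lower bound on $\Delta_n$.

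\paragraph{Model assumptions} The condition $s_n = \Omega(1)$ is implicit in the original statements: since $\Delta_n \leq n^2$, the bound $\Delta_n = \Omega(n^2 s_n^{-2})$ cannot hold without it. As in those statements, $\M_n$ is a compact topological manifold. Each polygon spans finitely many dimensions, but their number grows with its length. It is $\Theta(n)$ in Example 2 with $r_n = \Theta(n)$, in keeping with the lower bound of \citet{seshadhri2020}.

\paragraph{Relation to the Gaussian kernel} The polygon is enough to prove the theorem. A reader who prefers the particular manifolds of \citet{sansford2023}, which have no corners, can obtain them from the same count.

\begin{proposition}\label{prop:gauss}
There are maps $\phi_n : \Z_n \to \ell^2$ with $\langle \phi_n(x), \phi_n(y)\rangle = \exp(-\|x-y\|^2/2)$. Under the hypotheses of Theorem~\ref{thm:main}, any such maps satisfy its conclusions.
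\end{proposition}

This also covers the uniform distribution on a growing interval, which their appendix studies by simulation.

\section{IMPLICATIONS}\label{sec:implications}

We check that two further conclusions of \citet{sansford2023} are equally accessible. Neither is used in the proof of Theorem~\ref{thm:main}.

\paragraph{Local embedding} The \emph{core} associated with a ball $B_{\varepsilon}(x)$ is the subgraph on the nodes whose positions fall in that ball. Its expected degree and triangle density are computed given its number of nodes and then averaged, an empty core contributing zero.

\begin{proposition}\label{prop:core}
Assume \eqref{eq:valid}, fix $x \neq 0$, and let $\varepsilon_n \leq R$ for a constant $R < \|x\|/\sqrt2$. If the expected number $\mu_n$ of positions in $B_{\varepsilon_n}(x)$ tends to infinity, then the core has expected degree $\Omega(\mu_n)$ and triangle density $\Omega(\mu_n^2)$.
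\end{proposition}

This contains their Theorem 6. The hypotheses there, for a $d$-dimensional manifold of volume $v_n$, give $R < \|x\|/\sqrt6$ and $\mu_n \geq C n \varepsilon_n^d / v_n \to \infty$ for a constant $C>0$.

\paragraph{Triangles and community structure} In Example 2, $F_n$ is uniform on $\M_n$. If the polygon has $m$ sides then, by symmetry, each of the $m$ coordinates has mean $h/(m\sqrt2)$, because they always sum to $h/\sqrt2$. Thus $\E\langle x, X_1\rangle = h^2/(2m)$ for all $x \in \M_n$, and a node expects to be joined to the same number of other nodes wherever it lies. In both examples, the probability that a given two-edge path closes into a triangle is at least $\tau_n/D^2 = \Omega(1)$, with $D$ as in Appendix~\ref{app:main}. The corners of the polygon could be read as many small overlapping communities. For the argument that triangles need not indicate communities, the better witness is therefore the circle in Proposition~\ref{prop:gauss}, where the model is invariant under all rotations.

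\section{DISCUSSION}

The orders of $\rho_n$ and $\Delta_n$ in these models are fixed by three quantities: the distance $c$ of the manifold from the origin, the number $K$ of small sets needed to cover half of its mass, and the largest mean connection probability $D$. Lemma~\ref{lem:count} gives bounded expected degree and constant triangle density whenever $c = \Omega(1)$, $K = O(n)$ and $D = O(1/n)$, whatever the shape of the manifold. It does not give sharp constants, for which exact calculations such as those of \citet{rastelli2016} remain useful.

\appendix
\section{APPENDIX}

\subsection{Construction of the polygon}\label{app:construction}

Let $L$ be the length of $\Z_n$. Cut $\Z_n$ into $m = \lceil L\rceil + 2 \geq 3$ consecutive closed arcs of length $h = L/m \leq 1$. Define $\phi_n$ by \eqref{eq:polygon}, reading $e_{m+1}$ as $e_1$ if $\Z_n$ is a circle, and put $\M_n = \phi_n(\Z_n)$.

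The formulas for adjacent arcs agree at their common endpoint, so $\phi_n$ is continuous. The nonzero coordinates of $\phi_n(z)$ identify the cut point or open arc where $z$ lies, and their values identify $t$, so $\phi_n$ is injective. Since $\Z_n$ is compact, $\phi_n$ is a homeomorphism onto $\M_n$.

The vector $(e_{k+1} - e_k)/\sqrt2$ has norm one. So, for two points of one arc, the distance between their images equals their distance along $\Z_n$. Any partition of a curve can be refined, by inserting visits to the cut points, until consecutive points share an arc. Taking the supremum over partitions shows that $\phi_n$ is non-distortive.

Finally, every $x \in \M_n$ has nonnegative coordinates and
\begin{equation}\label{eq:norm}
\frac{h^2}{4} \leq \|x\|^2 = \frac{(h-t)^2 + t^2}{2} \leq 1,
\end{equation}
so \eqref{eq:valid} holds by the Cauchy--Schwarz inequality.

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

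Given $X_1$, the variables $\langle X_1, X_2\rangle$ and $\langle X_1, X_3\rangle$ are independent, each with mean at most $D$. Since $\langle X_2, X_3\rangle \leq 1$, this gives $\rho_n \leq D$ and $\tau_n \leq D^2$.

For the lower bounds, remove overlaps between the $K$ sets and let $p_1, \ldots, p_K$ be their masses. These sum to at least $1/2$, so $\sum_k p_k^j \geq K(2K)^{-j}$ for $j = 2, 3$, by convexity. If $x, y \in \M_n$ lie in the same set, then
\[
2\langle x, y\rangle = \|x\|^2 + \|y\|^2 - \|x-y\|^2 \geq c^2.
\]
Keeping only the event that the two, or three, positions lie in the same set, we obtain
\[
\rho_n \geq \frac{c^2}{2} \sum_k p_k^2 \geq \frac{c^2}{8K}, \qquad
\tau_n \geq \frac{c^6}{8} \sum_k p_k^3 \geq \frac{c^6}{64K^2},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take $\phi_n$ from Appendix~\ref{app:construction}. By (a), $L \geq 1/\sup g_n = \Omega(1)$, so $h \geq L/(L+3) = \Omega(1)$. We supply the three quantities in Lemma~\ref{lem:count}.
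\begin{itemize}
\item By \eqref{eq:norm}, we may take $c = h/2 = \Omega(1)$.
\item The image of an arc is orthogonal to the image of every other arc except its neighbours, of which there are at most two. Inner products are at most one, and each arc has probability at most $\sup g_n$. So we may take $D = 3 \sup g_n = O(1/s_n)$.
\item Split the arc in (b) into $K = O(s_n)$ closed pieces of length at most $c$. Their images carry at least half the mass of $F_n$, and have diameter at most $c$ because $\phi_n$ is non-distortive.
\end{itemize}
The lemma gives $\rho_n = \Theta(s_n^{-1})$ and $\tau_n = \Theta(s_n^{-2})$, and so $\Delta_n = \Theta(n^2 s_n^{-2})$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

Regard $\Z_n$ as a subset of $\R^2$. By the exponential series, the well-known Taylor feature map \citep[see, e.g.,][]{cotter2011}
\[
(u,v) \longmapsto e^{-(u^2+v^2)/2} \left( \frac{u^j v^k}{\sqrt{j!\,k!}} \right)_{j,k \geq 0}
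\]
has the stated inner products. Any map with these inner products satisfies \eqref{eq:valid}, takes values of norm one, and has
\[
\|\phi_n(x) - \phi_n(y)\|^2 = 2 - 2e^{-\delta^2/2}, \qquad \delta = \|x-y\|.
\]
The right-hand side is positive for $\delta > 0$, and its ratio to $\delta^2$ tends to one as $\delta \to 0$. Hence $\phi_n$ is a continuous injection on a compact set, so a homeomorphism onto its image, and computing lengths along fine partitions shows that it is non-distortive.

Take $c = 1$ and choose $K = O(s_n)$ as before. Two points at distance $t$ along $\Z_n$ have $\delta \geq t/2$, so we may take
\[
D = \sup g_n \int_{\R} e^{-t^2/8}\, \rd t = O(1/s_n).
\]
Lemma~\ref{lem:count} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:core}}

Put $b = \|x\|^2/2 - R^2 > 0$. For $y, z \in B_{\varepsilon_n}(x)$,
\[
2\langle y, z\rangle = \|x\|^2 + \|y+z-x\|^2 - \|y-x\|^2 - \|z-x\|^2 \geq 2b.
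\]
A core with $N$ nodes therefore has expected degree at least $bN$ and triangle density at least $b^3 \max(N-2, 0)^2/6$. Both bounds are convex in $N$, and $\E N = \mu_n \to \infty$, so the result follows from Jensen's inequality. \qed

\end{document}
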